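\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\tr}{\mathrm{tr}}
\renewcommand{\epsilon}{\varepsilon}

\begin{document}
\title{A law of adversarial examples for all two-layer networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bubeck, Li and Nagaraj conjectured that a two-layer network with $k$ neurons fitting $n$ generic points has Lipschitz constant at least of order $\sqrt{n/k}$. The Lipschitz constant is only a proxy, since a network can be arbitrarily steep and still have no adversarial example. We prove the law for adversarial examples themselves. Let $n$ be polynomial in the dimension $d$ and let $d^{-1/2+\epsilon}\le\gamma\le1$. Then for every two-layer network with $k$ neurons, one of the two classes contains at most $k\,\mathrm{polylog}(d)/\gamma^2$ training points that are robust to perturbations of size $\gamma$. The weights are arbitrary, each neuron may have its own data-dependent activation, and nothing is assumed on the size or the slope of the output. ReLU networks match the bound up to the logarithmic factor. In particular, robustness at a constant radius takes about one neuron per data point, whatever the activation. The class in question has infinite VC dimension, and the main step is to show that its robust regions are nevertheless controlled by a class of dimension about $kd$.
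\end{abstract}

\section{Introduction}\label{sec:intro}
We consider two-layer networks on $\R^d$ in their most general form,
\begin{equation}\label{eq:net}
f(x)=\sum_{j=1}^k\psi_j(w_j\cdot x)\,,
\end{equation}
where $w_j\in\R^d$ and the $\psi_j:\R\to\R$ are locally bounded Borel functions. We write $\cR_k$ for this class. Taking $\psi_j(t)=a_j\psi(t+b_j)$ gives the usual networks with $k$ neurons and activation $\psi$. The network classifies $x$ by the sign of $f(x)$. We say that $x$ is \emph{$\gamma$-robustly positive} if $f>0$ on the whole Euclidean ball of radius $\gamma$ around $x$, and we define robustly negative points in the same way. A correctly classified point that is not robust has an adversarial example within distance $\gamma$ \cite{Sz}.

How many neurons does it take to remove the adversarial examples from a training set? Experiments indicate that it takes many more than to fit the labels \cite{Ma}. Bubeck, Li and Nagaraj \cite{BLN} proposed a quantitative explanation. They conjectured that, for any Lipschitz activation, fitting $n$ generic points with $k$ neurons forces a Lipschitz constant of order $\sqrt{n/k}$. They also asked whether data-dependent activations could change this conclusion. Bubeck and Sellke \cite{BS} proved the bound, up to a logarithm and for much more general models, when the weights are polynomially bounded; see also \cite{WHZ}. Shmalo \cite{Sh} removed the bound on the weights for piecewise linear activations, and treated general activations at very small width.

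These statements do not produce adversarial examples. A small Lipschitz constant implies robustness, but the converse fails: robustness depends only on the sign of $f$, and a robust network may be discontinuous or have values of wildly different magnitudes. Concentration of measure does give adversarial examples at fresh test points \cite{MDM}, but it says nothing about the training points, on which $f$ depends. Lower bounds for robust memorization such as \cite{LJZHW,EYS} concern ReLU networks and worst-case data.

Our main contribution is to prove the law without the Lipschitz proxy, for the whole class $\cR_k$ (Theorem~\ref{thm:main}). Section~\ref{sec:law} states it and derives it from two ingredients. Section~\ref{sec:upper} shows that it is tight, and Sections~\ref{sec:iso} and~\ref{sec:structure} prove the ingredients.

\paragraph{A corollary of the theorem.} One neuron with a data-dependent activation can fit any labels, as soon as the numbers $w\cdot x_i$ are distinct. For robustness this freedom is worth at most a polylogarithmic factor. Classifying $51\%$ of a generic data set robustly, at a constant radius, requires $n/\mathrm{polylog}(d)$ neurons.

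\paragraph{Notation.} We write $|\cdot|$ for the Euclidean norm, $B(x,\rho)$ for the closed ball, $B(\rho)=B(0,\rho)$, and $\mu$ for the standard Gaussian measure on $\R^d$. For a symmetric tensor $T$ of order $s$, $\|T\|_{\mathrm F}$ is the Frobenius norm and $\|T\|_{\op}=\max_{|u|=1}|\langle T,u^{\otimes s}\rangle|$. The letter $C$ denotes universal constants. The notations $C_\epsilon$, $O(\cdot)$ and $o(\cdot)$ allow a dependence on $\epsilon$, and $d$ is always large in terms of $\epsilon$.

\paragraph{Generic data.} We use the Gaussian model of \cite{BLN}. The points $x_1,\dots,x_n$ are i.i.d.\ $\mathcal N(0,I_d/d)$, so their norms are close to $1$, and the labels are independent random signs. The results carry over to uniform points on the sphere, because with high probability normalizing moves every $x_i$ by $O(\sqrt{\log(d)/d})$.

\section{A law of adversarial examples}\label{sec:law}
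Let $n_+(f,\gamma)$ and $n_-(f,\gamma)$ be the numbers of $\gamma$-robustly positive and negative points among $x_1,\dots,x_n$.

\begin{theorem}\label{thm:main}
Fix $\epsilon\in(0,1/2)$. Let $d\ge C_\epsilon$, $n\le d^{1/\epsilon}$, $k\ge1$ and $d^{-1/2+\epsilon}\le\gamma\le1$. For generic data, with probability at least $1-e^{-d}$, every $f\in\cR_k$ satisfies
\[
\min\big(n_+(f,\gamma),\,n_-(f,\gamma)\big)\le(\log d)^{C_\epsilon}\,\frac{k}{\gamma^2}\,.
\]
\end{theorem}

The labels do not appear in the statement, so it applies to every labeling. The robust training accuracy exceeds the frequency of the majority label by at most $(\log d)^{C_\epsilon}k/(n\gamma^2)$. With several classes, applying the theorem to differences of outputs shows that at most one class can exceed the bound.

Combined with Theorem~\ref{thm:upper}, this determines the tradeoff between size and robustness. For $nd^{-1+2\epsilon}\le k\le n$, the largest radius at which $k$ neurons can classify generic data is $\sqrt{k/n}$, up to a polylogarithmic factor. With $k\le n/d$ neurons it is at most $d^{-1/2+o(1)}$.

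An interpolant that is $L$-Lipschitz on $B(3)$ is robust at radius $\min(1,1/(2L))$. Hence in the first range we also obtain $L\ge\sqrt{n/k}/\mathrm{polylog}(d)$, for arbitrary weights and arbitrary data-dependent activations.

The restriction to two layers is necessary. With three layers, $d$ neurons can round the coordinates of $x$ to a fine grid, and a weighted sum can encode the grid cell as an integer. One more neuron can then look up the label of the nearest data point.

\paragraph{The two ingredients.} We state them after scaling by $\sqrt d$, so that the data has law $\mu$ and the radius is $r=\gamma\sqrt d$. The first is an isoperimetric inequality for the sample, uniform over a VC class.

\begin{theorem}\label{thm:iso}
Let $\cA$ be a family of Borel sets of $\mu$-measure at least $1/3$, with VC dimension at most $v$, where $v\ge1$. Let $x_1,\dots,x_n$ be i.i.d.\ from $\mu$, $L=\log(2nd)$ and $CL\le r^2\le d$. With probability at least $1-e^{-v}$, every $\Omega\in\cA$ satisfies
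\[
\#\{i:\mathrm{dist}(x_i,\Omega)>r\}\le CL^2\,\frac{v}{r^2}\,.
\]
\end{theorem}

It cannot be applied to the sets $\{f\le0\}$, whose VC dimension is infinite already for $k=1$. The second ingredient provides substitutes for these sets. It is deterministic, and it is the heart of the paper.

\begin{theorem}\label{thm:structure}
Fix $\epsilon\in(0,1/2)$. Let $d\ge C_\epsilon$, $k\le d^{1/\epsilon}$ and $d^\epsilon\le r\le\sqrt d$. There is a family $\cA$ of sets of $\mu$-measure at least $1/3$, with VC dimension at most $kd(\log d)^{C_\epsilon}$, such that the following holds. For every $f\in\cR_k$ with continuous $\psi_j$, some $\Omega\in\cA$ contains no $r$-robustly positive point or contains no $r$-robustly negative point.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We may assume $k\le n$. Rescale as above. Convolving $f$ with a smooth nonnegative bump supported in $B(r/4)$ makes the $\psi_j$ continuous, and turns $r$-robust points into $3r/4$-robust points of the same sign. Apply Theorem~\ref{thm:structure} to the new network, with $r/4$ and $\epsilon/2$ in place of $r$ and $\epsilon$. For one of the two signs, every $r$-robust point of $f$ is then at distance at least $r/2$ from $\Omega$. Now apply Theorem~\ref{thm:iso} with radius $r/3$ and $v=kd(\log d)^{C_\epsilon}$.
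\end{proof}

\paragraph{Further open problems.} Our bound loses a power of $\log d$, with an exponent that grows as $\epsilon\to0$. Our perturbations are also not constrained to the sphere. So Theorem~\ref{thm:main} does not imply the conjecture of \cite{BLN} in its exact form. We do not know whether the logarithms can be removed, nor whether the theorem holds for superpolynomial $n$. The proof also gives no efficient way of finding the adversarial examples.

\section{Robust classification with ReLU networks}\label{sec:upper}
The matching construction is essentially that of \cite[Section 3.3]{BLN}, where each neuron isolates a group of points. The Lipschitz bound obtained there is of order $n/k$ up to a logarithm, but the robust radius is optimal.

\begin{theorem}\label{thm:upper}
Let $2\le k\le n$ and $k\ge Cn\log(n)/d$. For generic data, with probability at least $1-1/n$, some ReLU network with $k$ neurons classifies every point correctly and robustly at radius $\frac1{32}\sqrt{k/n}$.
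\end{theorem}

\begin{proof}
Split the positive points into at most $k-1$ groups of size at most $b=4n/k$, and let $w_j$ be the sum of the points in group $j$. Gaussian tail bounds show that, outside an event of probability $Cn^2e^{-d/(Cb)}\le1/n$, we have $|w_j|\le2\sqrt b$, $w_j\cdot x_i\ge3/4$ for $i$ in group $j$, and $w_j\cdot x_i\le1/4$ for all other $i$. A perturbation of norm $1/(16\sqrt b)$ changes these inner products by at most $1/8$. Hence $\sum_j\mathrm{ReLU}(w_j\cdot x-1/2)-1/16$ has the correct sign on every ball. The constant term takes one more neuron.
\end{proof}

\section{Isoperimetry uniformly over a VC class}\label{sec:iso}
A union bound does not prove Theorem~\ref{thm:iso}. Distances of order $r$ depend on the set at precision $e^{-r^2}$ in measure, and a net of that precision cancels the gain $1/r^2$. Instead we steer the sample into the set, in such a way that polynomial precision is enough at every instant. The use of a drift follows the stochastic proofs of Gaussian inequalities \cite{Le}; steering a sample into a fixed set also appears in \cite{EMM}. The difficulty here is that the set depends on the sample.

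We use two classical facts. A class of VC dimension $v$ has an $\eta$-net of size $(C/\eta)^{v}$ in $L^1(\nu)$, for every probability measure $\nu$ \cite{Ha}. A measure with relative entropy $H$ with respect to $\mathcal N(a,\sigma^2I)$ can be coupled to that Gaussian with mean squared distance at most $2\sigma^2H$ \cite{Ta}. We may assume $v\le nd$, since otherwise the theorem is trivial.

\begin{lemma}\label{lem:steer}
Let $\cA$ be as in Theorem~\ref{thm:iso} and countable, and let $q\le n$. Let $X$ be a standard Gaussian vector in $(\R^d)^q$ and $\Omega$ a random element of $\cA$, with any joint law. On an extension of the probability space there is $\widehat X$ with
\[
\E|X-\widehat X|^2\le CvL^2\qquad\text{and}\qquad\E\,\#\{i:\widehat X_i\in\Omega\}\ge q/5\,.
\]
\end{lemma}

\begin{proof}
Put $\tau=1/144$, $J=\lceil L/\tau\rceil$, $v'=CvL$ and $\lambda=Jv'/q$. We proceed in $J$ stages. Before stage $j=0,\dots,J-1$ we have a scale $\sigma=(1-\tau)^{j/2}$, a random center $c\in(\R^d)^q$, and a \emph{target} whose law given $c$ is $\mathcal N(c,\sigma^2I)$. The \emph{score} is $\E\,\#\{i:c_i+\sigma Z_i\in\Omega\}$, where $Z$ is a fresh standard Gaussian. Initially $c=0$, the target is $X$, and the score is at least $q/3$.

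\emph{One stage.} Condition on $c$ and, reusing the letter, write the target as $c+\sigma X$ with $X$ standard Gaussian. Define
\[
\Psi_\Omega(t,y)=\sum_{i=1}^q\P_Z\big(c_i+\sigma y_i+\sigma\sqrt{1-t}\,Z_i\in\Omega\big)\,.
\]
This function takes values in $[0,q]$ and solves the backward heat equation. Let $\beta_t$ be $tX$ plus an independent Brownian bridge, so that $\beta$ is a Brownian motion with $\beta_1=X$. For $t\le\tau$ let
\[
Y_t=\beta_t+U_t,\qquad U_t=\lambda\int_0^tg_s\,ds,\qquad g_t=\nabla\Psi_\Omega(t,Y_t),\qquad \mathcal E(t)=\lambda^2\int_0^t\E|g_s|^2ds\,.
\]
This is well defined because the gradient is bounded and Lipschitz. Note that $\E|U_t|^2\le t\,\mathcal E(t)$.

Given $(\Omega,X)$, the process $\beta$ is a diffusion with drift $(X-\beta_t)/(1-t)$. The process $Y$ solves the same equation with the additional bounded drift $\lambda g_t+U_t/(1-t)$. By Girsanov's theorem, the relative entropy $H(t)$ of the law of $(X,Y_t)$ with respect to that of $(X,\beta_t)$ is at most $2\mathcal E(t)$. By It\^o's formula,
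\begin{equation}\label{eq:ito}
\frac{d}{dt}\E\Psi_\Omega(t,Y_t)=\lambda\E|g_t|^2-\frac{\E\langle g_t,Y_t-X\rangle}{1-t}+\frac{\E\langle g_t,U_t\rangle}{1-t}\,.
\end{equation}

We bound the middle term. Fix $t$ and $y$, and write $g_\Omega=\nabla\Psi_\Omega(t,y)$. Bessel's inequality gives $|g_\Omega-g_{\Omega'}|^2\le2q\,\nu(\Omega\triangle\Omega')$, where $\nu$ is the uniform mixture of the $q$ Gaussians in the definition of $\Psi$. So the vectors $g_\Omega$ have a $\delta$-net $\mathcal G$ of size at most $e^{v'}$, with $\delta=1/(\lambda nd)$. For $a=\lambda/12$ and every $\xi$,
\[
F(y,\xi):=\sup_{\Omega\in\cA}\big(a\langle g_\Omega,\xi\rangle-2a^2|g_\Omega|^2\big)\le\max_{g\in\mathcal G}\big(a\langle g,\xi\rangle-a^2|g|^2\big)+2a^2\delta^2+a\delta|\xi|\,.
\]
For $\xi$ standard Gaussian, Cauchy--Schwarz then gives $\E e^{F(y,\xi)}\le C|\mathcal G|^{1/2}\le e^{v'}$. Now $(\beta_t-X)/\sqrt{1-t}$ is standard Gaussian and independent of $\beta_t$. The variational formula for relative entropy therefore yields
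\[
\frac{a\,\E\langle g_t,Y_t-X\rangle}{\sqrt{1-t}}-2a^2\E|g_t|^2\le H(t)+v'\,.
\]
The last term of \eqref{eq:ito} is at least $-\frac\lambda4\E|g_t|^2-2\mathcal E(t)/\lambda$. Altogether
\[
\lambda\frac{d}{dt}\E\Psi_\Omega(t,Y_t)\ge\tfrac12\mathcal E'(t)-36\,\mathcal E(t)-17v'\,.
\]
Since $\mathcal E$ is nondecreasing, integration gives
\[
\lambda\big(\E\Psi_\Omega(\tau,Y_\tau)-\E\Psi_\Omega(0,0)\big)\ge\mathcal E(\tau)/4-v'/8\,.
\]

Take $c+\sigma Y_\tau$ as the new center. By the last display, the score drops by at most $v'/(8\lambda)=q/(8J)$, and $\mathcal E(\tau)\le4\lambda q+v'\le5Jv'$. Apply the transport inequality conditionally on $Y_\tau$. It gives a vector $X'$ with conditional law $\mathcal N(Y_\tau,(1-\tau)I)$ and $\E|X-X'|^2\le2H(\tau)\le20Jv'$. The new target is $c+\sigma X'$.

\emph{Conclusion.} The scales decrease geometrically, so over all stages the target moves by at most $C\sqrt{Jv'}$ in $L^2$. At the end $\sigma^2qd\le1$ and the score is at least $q/3-q/8\ge q/5$. Take $\widehat X=c+\sigma Z$.
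\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:iso}]
Let $q$ be the smallest integer larger than $CL^2v/r^2$, and assume $q\le n$. Let $\pi$ be the probability that $x_1,\dots,x_q$ are all at distance more than $r$ from a common $\Omega\in\cA$, and assume $\pi>0$. This event is a union of open sets, so a countable subfamily of $\cA$ provides all the witnesses. Let $\widetilde X$ be $(x_1,\dots,x_q)$ conditioned on the event, and let $\Omega$ be its first witness. Couple $\widetilde X$ to a standard Gaussian $X$ with $\E|X-\widetilde X|^2\le2\log(1/\pi)$. Lemma~\ref{lem:steer} gives
\[
r\sqrt{q/5}\le\big(\E|\widetilde X-\widehat X|^2\big)^{1/2}\le\sqrt{2\log(1/\pi)}+CL\sqrt v\,.
\]
If the constant in $q$ is large enough, this forces $\pi\le e^{-qr^2/40}$. A union bound over the at most $n^q$ subsets of size $q$ concludes the proof.
\end{proof}

\section{From arbitrary networks to a VC class}\label{sec:structure}
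We now prove Theorem~\ref{thm:structure}. The plan is to smooth $f$ and replace it by a Taylor polynomial of degree about $d$, which is a network with about $kd$ parameters. Two things stand in the way. First, the neurons may be huge and cancel each other, so every estimate must involve only $f$ itself. Second, $f$ may grow arbitrarily fast, as $\sum_j\pm e^{\lambda w_j\cdot x}$ does for large $\lambda$, and then the Taylor error overwhelms the values whose sign we need.

We use part of the robustness radius to shift the input and to contract a few directions, until $f$ grows moderately. A first search (Section~\ref{sec:growth}) works for any $f$ and leads to a polynomial of degree $d^{O(1)}$. A second search (Section~\ref{sec:peak}) works for polynomials and lowers their degree.

\subsection{Moves and slow vectors}
Throughout we set
\[
\ell=\log d,\qquad m=\lceil d^{\epsilon/2}\rceil,\qquad s_0=\lceil\log(kd)\rceil,\qquad\Theta=e\sqrt{2s_0}=O(\sqrt\ell)\,.
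\]
For a list $W=(w_1,\dots,w_k)$ of unit or zero vectors, $V(W)$ is the space of functions \eqref{eq:net} with continuous $\psi_j$. Its subspace $V_p(W)$ consists of those whose $\psi_j$ are polynomials of degree at most $p$. Both are invariant under translations. If the $\psi_j$ are $C^s$, then $\nabla^sf(x)$ lies in
\[
S_s=\mathrm{span}\{w_1^{\otimes s},\dots,w_k^{\otimes s}\}\,.
\]

A \emph{$(\rho,q)$-move} is a map $\Phi(x)=c+Ax$ with $|c|\le\rho$, where $A$ has operator norm at most $1$ and $\mathrm{rank}(I-A)\le q$. Under composition the parameters add up. If $f$ is in $V(W)$ or $V_p(W)$, then $f\circ\Phi$ is in the corresponding space for the normalized vectors $A^\top w_j$. A move displaces typical points very little, because $\int|Az-z|^2d\mu(z)\le4q$.

We call $z$ \emph{slow} for $W$ if $|z|\le2\sqrt d$ and the projection of $z^{\otimes s_0}$ on $S_{s_0}$ has norm at most $\Theta^{s_0}$. This implies $|w_j\cdot z|\le\Theta$ for all $j$. By [Appendix~\ref{app:tensor}, Lemma~\ref{lem:slow}], the slow vectors have measure $1-o(1)$, and they satisfy
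\begin{equation}\label{eq:slow}
|\langle T,(z+y)^{\otimes s}\rangle|\le e^{d}\big(e(\Theta+|y|)\big)^s\|T\|_{\op}\qquad\text{for all }s,\ T\in S_s,\ y\in\R^d\,.
\end{equation}
Thus a typical vector, of length $\sqrt d$, acts on the network as if its length were $\Theta$.

\subsection{Removing neurons by finite differences}
A difference in a direction orthogonal to $w_j$ annihilates the $j$th neuron. This classical device (see e.g.\ \cite{BP}) gives the following identity.

\begin{lemma}\label{lem:diff}
Let $f\in V(W)$, $z\in\R^d$, $\theta>0$, and let $N\ge k$ be an integer. There is a network $F$, using only the directions with $|w_j\cdot z|>\theta$ and equal to $0$ if there are none, such that
\[
f(z+y)=F(y)+\sum_\alpha c_\alpha f(y+b_\alpha)\qquad\text{for all }y\,.
\]
The sum is finite, $\sum_\alpha|c_\alpha|\le2^{N+2k}$, and $|b_\alpha|\le(1+k/N)\theta+(k/N)|z|$.
\end{lemma}

\begin{proof}
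For each $j$ with $|w_j\cdot z|\le\theta$, let $T_j$ be the operator that translates the argument by $a_j=((w_j\cdot z)w_j-z)/N$. Since $w_j\cdot a_j=0$, the product $\mathcal D=\prod_j(1-T_j)$ annihilates all these neurons. Let $\mathcal S=\sum_{|\alpha|<N}T^\alpha$ be the truncation of the formal series $1/\mathcal D$. Then $1-\mathcal S\mathcal D=\sum_\alpha c_\alpha T^\alpha$ has only monomials of degree $N\le|\alpha|<N+k$, and $\sum|c_\alpha|\le2^k\binom{N+k}{k}$. Take $F(y)=\mathcal S\mathcal Df(z+y)$ and
\[
b_\alpha=z+\sum_j\alpha_ja_j=\Big(1-\frac{|\alpha|}N\Big)z+\sum_j\frac{\alpha_j}N(w_j\cdot z)w_j\,.\qedhere
\]
\end{proof}

\subsection{A region of moderate growth}\label{sec:growth}
Suppose that $f$ is much larger near a point $z$ than near the origin. By Lemma~\ref{lem:diff}, $f$ is then dominated near $z$ by the neurons aligned with $z$. After contracting $m$ directions, only a fraction $O(1/m)$ of the neurons can be aligned with any one vector, and so we can recurse.

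\begin{lemma}\label{lem:growth}
Let $f\in V(W)$ be not identically zero on $B(R)$. There are a $(5R,O(m))$-move $\Phi$ and a radius $\rho\in[R/C_\epsilon,R]$ such that
\[
0<\int_{B(2\rho)}|f\circ\Phi|\le e^{O(k+d)}\int_{B(\rho)}|f\circ\Phi|\,.
\]
\end{lemma}

\begin{proof}
By scaling take $R=1$. We prove a stronger claim by induction on $t$, in which an auxiliary function $g$ carries the errors.

\emph{Claim.} Let $f$ have $k<(m/64)^t$ continuous neurons and $\int_{B(1)}|f|>0$. Let $g\ge0$ be continuous with $\int_{B(5)}g\le\int_{B(1)}|f|$. Then there are a $(5,tm)$-move $\Phi$ and $\rho\in[20^{-t},1]$ such that
\[
0<\int_{B(2\rho)}(|f|+g)\circ\Phi\le e^{M_t}\int_{B(\rho)}|f\circ\Phi|,\qquad M_t=Ct(k+d)\,.
\]
The lemma is the case $g=0$, $t=O(1)$. For $t=0$ the claim is vacuous, since then $f=0$.

Let $t\ge1$, and let $A$ be the contraction given by [Appendix~\ref{app:other}, Lemma~\ref{lem:forster}]. We have $\int_{B(2)}|f(c+Ay)|\,dc\ge\int_{B(1)}|f|$ for $|y|\le1$, and $\int_{B(2)}g(c+Ay)\,dc\le\int_{B(5)}g$ for $|y|\le3$. Integrating in $y$, we find $c_0\in B(2)$ such that $f_1(y)=f(c_0+Ay)$ and $g_1(y)=g(c_0+Ay)$ satisfy
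\[
I:=\int_{B(1)}|f_1|>0,\qquad\int_{B(3)}g_1\le3^dI\,.
\]
Put $K=M_{t-1}+10(k+d)$. If $\int_{B(2)}|f_1|\le e^KI$, the claim holds with $\rho=1$.

Otherwise, cover $B(2)$ by $81^d$ balls of radius $1/20$ centered in $B(2)$. One of them, say $B(z,1/20)$, carries an integral of $|f_1|$ at least $81^{-d}e^KI$. Apply Lemma~\ref{lem:diff} to $f_1$ and $z$ with $\theta=1/4$ and $N=10k$, so that $|b_\alpha|\le1/2$. It gives
\[
f_1(z+y)=F(y)+E(y),\qquad\int_{B(1/4)}|E|\le2^{12k}I\,.
\]
By the choice of $A$, the network $F$ has at most $64k/m$ neurons. Set $g_2=g_1(z+\cdot)+2e^{M_{t-1}}|E|$. The choice of $K$ ensures $\int_{B(1/4)}g_2<\int_{B(1/20)}|F|$. So the induction hypothesis applies to $(F,g_2)$ at scale $1/20$. It gives a $(1/4,(t-1)m)$-move $\Phi'$ and $\rho\in[20^{-t},1/20]$ with
\[
\int_{B(2\rho)}(|F|+g_2)\circ\Phi'\le e^{M_{t-1}}I',\qquad I':=\int_{B(\rho)}|F\circ\Phi'|>0\,.
\]
In particular $\int_{B(2\rho)}|E\circ\Phi'|\le I'/2$. Let $\Phi(y)=c_0+A(z+\Phi'(y))$. Then $\int_{B(\rho)}|f\circ\Phi|\ge I'/2$, and $(|f|+g)\circ\Phi\le(|F|+g_2)\circ\Phi'$ pointwise. The claim follows.
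\end{proof}

\subsection{Polynomial models}
Say that $g\in V(W)$ is \emph{$(\rho,p)$-tame} if, for every slow $z$ and every $u\in[0,1]$,
\begin{itemize}
\item the mean of $|g|$ on $B(uz,1.9\rho)$ is at most $e^p$, and
\item the mean of $|g|$ on $B(z,1.1\rho)$ is at least $1$.
\end{itemize}
Given two sets $D_+$ and $D_-$, a polynomial network $Q\in V_p(W)$ is a \emph{$(p,R)$-model} of them if
\[
\max_{B(R/4)}|Q|\ge1\qquad\text{and}\qquad\pm Q\ge-e^{-p}\ \text{ on }B(z,R)\text{ for all }z\in D_\pm\,.
\]

\begin{lemma}\label{lem:taylor}
Let $p\ge d\ell^4$ be an integer, let $\rho\ge m\Theta$, and let $g\in V(W)$ be $(\rho,p)$-tame. Let $D_+\ne\emptyset$ and $D_-$ be sets of slow vectors such that $\pm g\ge-e^{-6p}$ on $B(z,2\rho)$ for all $z\in D_\pm$. Then $D_\pm$ have a $(p,\eta\rho)$-model in $V_p(W)$, where $\eta>0$ is universal.
\end{lemma}

\begin{proof}
Let $\kappa(y)=(1-|y|^2/(1.5\rho)^2)_+^{p+1}$, and let $G(x)$ be the mean of $g(x+y)\kappa(y)$ over $y\in B(1.5\rho)$. Then $G\in V(W)$ has $C^p$ neurons, and $\pm G\ge-e^{-6p}$ on $B(z,\rho/2)$ for $z\in D_\pm$. For $z\in D_+$ we have $g\ge|g|-2e^{-6p}$ on $B(z,2\rho)$, so the smoothing causes no cancellation:
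\begin{equation}\label{eq:Glower}
G(z)\ge(1.1/1.5)^d\,(0.46)^{p+1}-2e^{-6p}\ge e^{-2p}\,.
\end{equation}

Cauchy's estimate gives $\|\nabla^p\kappa\|_{\op}\le p!\,4^{p+1}(1.5\rho)^{-p}$. By tameness, $\|\nabla^pG\|_{\op}\le p!\,(C/\rho)^p$ within distance $0.4\rho$ of the segment $[0,z]$, for every slow $z$. Let $Q_0\in V_p(W)$ be the Taylor polynomial of $G$ at $0$ of degree $p-1$. The Lagrange form of the remainder and \eqref{eq:slow} give, for $z$ slow and $|y|\le\eta\rho$,
\[
|G(z+y)-Q_0(z+y)|\le\big(C(\Theta+|y|)/\rho\big)^p\le e^{-6p}\,,
\]
provided $\eta$ is small enough.

With \eqref{eq:Glower} we get $|Q_0(z)|\ge e^{-3p}$ at some slow $z$. By [Appendix~\ref{app:tensor}, Lemma~\ref{lem:extrap}], $\max_{B(\eta\rho/4)}|Q_0|\ge e^{-4p}$. Take $Q=e^{4p}Q_0$.
\end{proof}

\subsection{Peaks of a polynomial network}\label{sec:peak}
A polynomial of degree $p$ can grow by a factor $e^{p}$ across a ball. We show that a polynomial network has a large ball, in a subspace of small codimension, on which it grows by at most $e^d$. The only property of networks that we use is that the kernel $Q((x+x')/2)$ has rank at most $k(p+1)$.

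\begin{lemma}\label{lem:peak}
Let $Q\in V_p(W)$ with $p\le d^{O(1)}$ and $\max_{B(R/4)}|Q|\ge1$. There are an $(R/2,O(m\ell^6))$-move $\Phi$ and a radius $\rho\in[R/\ell^{O(1)},R/4]$ such that
\[
|Q(\Phi(0))|\ge1\qquad\text{and}\qquad\max_{B(\rho)}|Q\circ\Phi|\le e^d\,|Q(\Phi(0))|\,.
\]
\end{lemma}

\begin{proof}
Let $h=\log|Q|$, $\Delta=\ell^2$ and $\beta=\ell^{-3}$. For an affine subspace $H$ containing $c$, write $B_H(c,\rho)=B(c,\rho)\cap H$. Call this ball a \emph{peak} if $h(c)\ge0$ and its \emph{excess} $\max_{B_H(c,\rho)}h-h(c)$ is at most $d$.

\emph{Claim.} Let $h(a)\ge0$ and $a\in H_0$. For every $\rho$ there is $H\subset H_0$, of codimension at most $m\ell^6$ in $H_0$, such that $B_{H_0}(a,\rho)$ contains one of the following.
\begin{enumerate}
\item[(i)] A peak $B_H(c,\rho')$ with $\rho'\ge\rho/4$.
\item[(ii)] Balls $B_H(z_i,\beta\rho)$, $i=1,\dots,m$, for which there is $\tau\ge h(a)$ such that $h(z_i)\ge\tau$ for all $i$, and $h<\tau-\Delta$ on $B_H(\frac{z_i+z_j}2,\beta\rho)$ for all $i\ne j$.
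\end{enumerate}

To prove the claim, start with $H=H_0$, $\rho'=\rho/2$, and $c$ a maximizer of $h$ on $B_H(a,\rho/4)$. By Chebyshev's growth bound on lines through $a$, the excess $\mathcal E$ of $B_H(c,\rho')$ is at most $2p$. While $\mathcal E>d$ we perform the following step.

Put $\tau_0=h(c)+\mathcal E/2$ and $J=\lceil\log_2(4\ell^4)\rceil$. Greedily choose points $z\in B_H(c,\rho')$ with $h(z)\ge\tau_0$ and with the vectors $z-c$ mutually orthogonal. If the process stops before $2^{J+1}m$ points are found, replace $H$ by its slice through $c$ orthogonal to the chosen vectors. This halves the excess.

Otherwise we perform $J$ rounds of pairing. In round $j=0,\dots,J-1$ the current points satisfy $h\ge\tau_0-j\Delta\ge h(a)$. Among any $m$ of them, either (ii) holds and we stop, or two have a point of $H$ within $\beta\rho$ of their midpoint where $h\ge\tau_0-(j+1)\Delta$. In the second case we remove the two and pass the new point to the next round. We repeat this until fewer than $m$ points are left in the round.

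At least one point survives all $J$ rounds. It lies within $J\beta\rho$ of the average of $2^J$ distinct initial points. By orthogonality its distance to $c$ is at most $(2^{-J/2}+J\beta)\rho\le\rho/\ell^2$. Move $c$ to this point and decrease $\rho'$ by $\rho/\ell^2$. The new ball lies in the old one, $h(c)$ has increased, and the excess is at most $\mathcal E/2+J\Delta\le2\mathcal E/3$.

So unless (ii) occurs, we reach a peak after $O(\ell)$ steps. The radius has lost $O(\rho/\ell)$ and the codimension is $O(m\ell^5)$. All the points in the pairing rounds lie within $(3/4+J\beta)\rho$ of $a$, so the balls in (ii) are contained in $B_{H_0}(a,\rho)$. This proves the claim.

Now start from $B(a,R/4)$, where $|a|\le R/4$ and $h(a)\ge0$. Apply the claim recursively inside the balls given by (ii), down to a depth $t=O(1)$ such that $m^t>D:=k(p+1)$. If (i) ever occurs, we are done with $\Phi(x)=c+Px$, where $P$ is the orthogonal projection on the direction space of $H$.

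If (i) never occurs, consider the centers of the $m^t$ leaves. Two centers $x\ne x'$ descend from distinct balls in some application of (ii), with level $\tau$. Then $h(x)\ge\tau$, whereas $h(\frac{x+x'}2)<\tau-\Delta$. Since $De^{-\Delta}<1$, the matrix $(Q(\frac{x+x'}2))$ indexed by any $D+1$ centers is strictly diagonally dominant, hence invertible. But each neuron contributes at most $p+1$ to its rank, which is a contradiction.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:structure}}
If $k\le m$, let $P$ be the projection on the span of the $w_j$ and take $\Omega=\{z:|Pz|\le2\sqrt k\}$. Every $z\in\Omega$ is within distance $r$ of a point where $f$ equals $f(0)$. So $\Omega$ misses one of the two robust sets, and $\mu(\Omega)\ge3/4$. From now on $k>m$.

We maintain a set $\cZ$, initially $\R^d$, and we write $D_\pm$ for the $r$-robustly positive and negative points of $f$ in the current $\cZ$. We shall make $O(1)$ moves, each with rank parameter $O(m\ell^6)$. After a move $c+Ax$, to \emph{prune at scale $R$} means to keep in $\cZ$ only those $z$ that are slow for the new directions and satisfy $|Az-z|\le R/4$.

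Every radius that occurs will be at least $r/\ell^{O(1)}$, and hence larger than $60m\Theta$. In particular $\mu(\cZ)=1-o(1)$ throughout. If $D_+$ ever becomes empty, we stop and take $\Omega=\cZ$.

\paragraph{The first model.} If $f$ vanishes on $B(r/20)$, then Lemma~\ref{lem:diff} with $\theta=\Theta$ and $N=kd$ shows that it vanishes at all slow vectors. We then take $\Omega$ to be the set of slow vectors.

Otherwise apply Lemma~\ref{lem:growth} with $R=r/20$, put $g=f\circ\Phi$, and prune at scale $r$. Then $\pm g>0$ on $B(z,r/2)$ for $z\in D_\pm$. For $z$ slow and $u\in[0,1]$, apply Lemma~\ref{lem:diff} with $\theta=\Theta$ and $N=kd$ twice: to $g$ with the vector $uz$, and to $g(z+\cdot)$ with the vector $-z$. In both cases $F=0$ and $|b_\alpha|\le\rho/10$, so
\[
\int_{B(uz,1.9\rho)}|g|\le2^{3kd}\int_{B(2\rho)}|g|,\qquad\int_{B(\rho)}|g|\le2^{3kd}\int_{B(z,1.1\rho)}|g|\,.
\]
Hence a positive multiple of $g$ is $(\rho,p)$-tame with $p=\lceil kd\ell^4\rceil$. Lemma~\ref{lem:taylor} gives a $(p,\eta\rho)$-model of $D_\pm$.

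\paragraph{Lowering the degree.} Suppose we have a $(p,R)$-model $Q$ with $d\ell^4\le p\le d^{O(1)}$. Apply Lemma~\ref{lem:peak}, write its radius as $4\rho$, put $g=(Q\circ\Phi)/|Q(\Phi(0))|$, and prune at scale $R$. Then $|g(0)|=1$, $|g|\le e^d$ on $B(4\rho)$, and
\begin{equation}\label{eq:sign}
\pm g\ge-e^{-p}\ \text{ on }B(z,R/4)\text{ for all }z\in D_\pm\,.
\end{equation}
Let $M=d\ell^2+p/m$ and let $z$ be slow. Lemma~\ref{lem:extrap} gives
\begin{equation}\label{eq:upper}
|g(y+uz)|\le e^M\qquad\text{for all }|y|\le3\rho\text{ and complex }|u|\le10\,.
\end{equation}
Applied at the point $z$ with $u=-1$, the same lemma gives $\max_{B(z,\rho)}|g|\ge e^{-2d-p/m}$. By [Appendix~\ref{app:other}, Lemma~\ref{lem:poly}(a)], the mean of $|g|$ on $B(z,1.1\rho)$ is then at least $e^{-M}$.

Thus $e^Mg$ is $(\rho,p')$-tame with $p'=\lceil d\ell^4+2p/m\rceil$. If $p>20d\ell^4$, then $7p'\le p$, and so $e^{M-p}\le e^{-6p'}$. In that case \eqref{eq:sign} and Lemma~\ref{lem:taylor} give a $(p',\eta\rho)$-model, and we repeat. Since $m\ge d^{\epsilon/2}$, after $O(1)$ rounds we reach a polynomial network $g$ with $|g(0)|=1$ that satisfies \eqref{eq:sign} and \eqref{eq:upper} for some $p$ with $d\ell^4\le p\le20d\ell^4$.

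\paragraph{The set $\Omega$.} Fix $z\in\cZ$ and let $u$ be uniform in $[1-1/d,1]$. By \eqref{eq:upper}, Lemma~\ref{lem:poly}(b) and Markov's inequality,
\[
\P_u\big(|g(uz)|\le e^{-p}\big)\le C\ell M/p=o(1)\,.
\]
By Fubini's theorem there is a fixed $u$ for which one of the two sets
\[
\{z\in\cZ:g(uz)<-e^{-p}\},\qquad\{z\in\cZ:g(uz)>e^{-p}\}
\]
has measure at least $1/3$. Let $\Omega$ be that set. Since $|uz-z|\le2/\sqrt d$, \eqref{eq:sign} shows that the first set misses $D_+$ and the second misses $D_-$.

\paragraph{The VC dimension.} Let $\cA$ consist of all the sets $\Omega$ obtained in this way. Each is specified by $O(1)$ lists of $k$ directions, $O(1)$ matrices of rank $O(m\ell^6)$, one polynomial network of degree at most $20d\ell^4$, and $O(1)$ scalars. This makes $N=O(kd\ell^6)$ real parameters, and the same count holds in the case $k\le m$.

Membership of $z$ in $\Omega$ is a Boolean combination of $d^{O(1)}$ polynomial inequalities of degree $d^{O(1)}$. For slowness, note that the projection condition says exactly that the $k\times k$ matrix with entries
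\[
\Theta^{2s_0}(w_i\cdot w_j)^{s_0}-(w_i\cdot z)^{s_0}(w_j\cdot z)^{s_0}
\]
is positive semidefinite. This is a sign condition on the $k$ coefficients of its characteristic polynomial.

By \cite{GJ}, a class with $N$ parameters defined by a Boolean combination of $s$ polynomial inequalities of degree at most $D$ has VC dimension at most $2N\log_2(8eDs)$. Here this is $O(kd\ell^7)$. \hfill$\Box$

\appendix
\section{Results on slow vectors}\label{app:tensor}

\begin{lemma}\label{lem:slow}
For every $W$, the slow vectors have measure at least $1-d^{-2}-e^{-d/C}$, and they satisfy \eqref{eq:slow}.
\end{lemma}

\begin{proof}
Let $X\sim\mu$ and $T\in S_s$. By Wick's formula, $\E\langle T,X^{\otimes s}\rangle^2$ is a sum of at most $(2s)^s$ terms of the form $\|\tr^jT\|_{\mathrm F}^2$, where $\tr^j$ contracts $j$ pairs of indices. We have $T\in S_j\otimes S_j\otimes(\R^d)^{\otimes(s-2j)}$. So $\tr^jT$ is the contraction of $T$ with the identity of $S_j$, whose Frobenius norm is at most $\sqrt k$. It follows that $\E\langle T,X^{\otimes s}\rangle^2\le k(2s)^s\|T\|_{\mathrm F}^2$.

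Let $a_s(z)$ be the norm of the projection of $z^{\otimes s}$ on $S_s$. Summing over an orthonormal basis of $S_s$ gives $\E a_s(X)^2\le k^2(2s)^s$. Therefore $\P(a_{s_0}(X)>\Theta^{s_0})\le k^2e^{-2s_0}\le d^{-2}$. Also $\P(|X|>2\sqrt d)\le e^{-d/C}$.

Since $S_{s+s'}\subset S_s\otimes S_{s'}$, we have $a_{s+s'}\le a_sa_{s'}$. So a slow $z$ satisfies $a_s(z)\le(2\sqrt d)^{s_0}\Theta^s\le e^{d/2}\Theta^s$ for all $s$. By the binomial formula,
\[
|\langle T,(z+y)^{\otimes s}\rangle|\le e^{d/2}(\Theta+|y|)^s\|T\|_{\mathrm F}\,.
\]
Finally, the top Hermite component of $\langle T,X^{\otimes s}\rangle$ has second moment $s!\,\|T\|_{\mathrm F}^2$. Hence
\[
s!\,\|T\|_{\mathrm F}^2\le\|T\|_{\op}^2\,\E|X|^{2s}\le\|T\|_{\op}^2(d+2s)^s\le s!\,e^{d+2s}\|T\|_{\op}^2\,.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:extrap}
Let $Q\in V_p(W)$, let $z$ be slow, and let $x\in\R^d$ and $\rho>0$. For complex $|u|\le10$,
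\[
|Q(x+uz)|\le\exp(2d+60p\Theta/\rho)\max_{B(x,\rho)}|Q|\,.
\]
\end{lemma}

\begin{proof}
Normalize the maximum to $1$. By Bernstein's growth lemma, a polynomial of degree $p$ bounded by $1$ on $[-1,1]$ is bounded at $\zeta\in\mathbb C$ by $(|\zeta|+\sqrt{1+|\zeta|^2})^p\le e^{p|\zeta|}$. Apply this on the diameters of $B(x,\rho)$ and use Cauchy's estimate. The tensors $T_s=\nabla^sQ(x)/s!\in S_s$ then satisfy $\|T_s\|_{\op}\le e^{p\tau}(\rho\tau)^{-s}$ for every $\tau>0$. Take $\tau=20e\Theta/\rho$. By \eqref{eq:slow},
\[
|Q(x+uz)|\le e^d\sum_s(10e\Theta)^s\|T_s\|_{\op}\le2e^{d+p\tau}\,.\qedhere
\]
\end{proof}

\section{Results on directions and polynomials}\label{app:other}
The next lemma is a version of radial isotropic position \cite{Ba,Fo} in which only $m$ directions may be rescaled. The variational proof adapts the usual one.

\begin{lemma}\label{lem:forster}
Let $w_1,\dots,w_k\in\R^d$ and $1\le m<d$. There is a symmetric matrix $0\preceq A\preceq I$ with $\mathrm{rank}(I-A)\le m$ such that
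\[
\sum_{j:\,Aw_j\ne0}\frac{(Aw_j\cdot z)^2}{|Aw_j|^2}\le\frac km|z|^2\qquad\text{for all }z\,.
\]
\end{lemma}

\begin{proof}
For $\delta>0$ let $\Sigma_j=w_jw_j^\top+\delta I$, and maximize
\[
\log\det M-\frac mk\sum_j\log\tr(M\Sigma_j)\qquad\text{over }0\prec M\preceq I\,.
\]
Since $m\le d-1$, the objective is at most $\log\lambda_{\min}(M)-m\log\delta$, so the maximum is attained. Let $G$ be the gradient at the maximizer. Decreasing $M$ in any direction shows that $G\succeq0$, and moving $M$ towards $I$ then shows that $G(I-M)=0$.

Put $A=M^{1/2}$ and $H=\frac mk\sum_jA\Sigma_jA/\tr(M\Sigma_j)$, so that $AGA=I-H$. We obtain $H\preceq I$, with $H=I$ on the range of $I-M$. As $H\succeq0$ and $\tr H=m$, this range has dimension at most $m$. Now let $\delta\to0$ along a sequence for which $A$ converges.
\end{proof}

\begin{lemma}\label{lem:poly}
(a) For a real polynomial $Q$ of degree at most $p$ on $\R^d$ and a ball $B$, the mean of $|Q|$ on $B$ is at least $\frac12(4p^2)^{-d}\max_B|Q|$.

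(b) Let $q$ be a polynomial in one variable with $|q(0)|=1$ and $|q|\le e^M$ on the complex disc of radius $10$. Then the mean of $M-\log|q|$ on $[1-1/d,1]$ is at most $CM\log d$.
\end{lemma}

\begin{proof}
(a) Apply the Markov brothers' inequality on the segments of $B$ issuing from a maximizer of $|Q|$. It shows that $|Q|$ is at least half its maximum on a homothetic copy of $B$ with ratio $1/(4p^2)$.

(b) By the Poisson--Jensen formula, $M-\log|q|$ is a nonnegative harmonic function plus the sum of the Green functions $\Gamma(\cdot,a)$ of the disc, over the zeros $a$ of $q$ in it. Its value at $0$ is $M$. So it suffices to bound the mean of each term by $C\log d$ times its value at $0$. For the harmonic term and for $|a|>2$, this follows from Harnack's inequality. For $|a|\le2$ we have $\Gamma(0,a)\ge\log5$, while $\Gamma(u,a)\le\log(20/|u-a|)$ has mean at most $C\log d$.
\end{proof}

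\end{document}
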